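# Jeffreys priors for mixture weights: finite-sample limits and a near-minimax alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jeffreys prior for the weights of a mixture with known components is proper, and it has been recommended as a default. We determine how well any prior can do in this model under the cumulative Kullback–Leibler risk, the criterion behind reference priors. For any $k$ known densities and any sample size $n$, the minimax risk and the minimax regret are given, up to an additive error of $4(k-1)$, by one formula in the Jeffreys normalizing constants of the sub-mixtures. The average of the Jeffreys priors of the sub-mixtures does not depend on $n$ and is always within $6(k-1)$ of the minimax risk. For fixed, linearly independent components it also identifies the superfluous ones. A four-component example shows that the usual choices have no comparable guarantee. The excess risk can be arbitrarily large for the Jeffreys prior itself, of order $\log n$ for any fixed Dirichlet prior, and at least $\log\log n-O(1)$ for any prior chosen without knowing the components.

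## 1 Introduction

Prior modelling for finite mixtures has a long history, reviewed in Frühwirth-Schnatter (2006). The most favourable case for a noninformative analysis is the model

$$
g_p(x)=\sum_{j=1}^k p_jf_j(x),\qquad p_j\ge0,\quad \sum_{j=1}^kp_j=1, \tag{1}
$$

in which the densities $f_j$ are known and only the weights must be learned (Bernardo and Girón, 1988). Grazian and Robert (2018) proved that its Jeffreys prior is proper whatever the components. They recommend this prior, conditionally on the component parameters, because it has no hyperparameter and tends in their experiments to discard superfluous components. For Dirichlet priors, that behaviour depends on a tuning choice (Rousseau and Mengersen, 2011).

The optimality that motivates the Jeffreys prior is, however, a limit theorem for a fixed model (Clarke and Barron, 1994). It gives no guarantee when some components are too similar for the sample to separate them, as is common in overfitted mixtures. We therefore ask how small the risk can be for given components and a given $n$, and whether an automatic prior can come close to that value.

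The answer involves the Jeffreys priors of all the sub-mixtures. Let $Z_S$ be the Jeffreys normalizing constant of the mixture of $(f_j)_{j\in S}$. We prove that the minimax cumulative Kullback–Leibler risk is

$$
\max_{\emptyset\ne S\subseteq\{1,\dots,k\}}\left\{\frac{|S|-1}{2}\log\frac n{2\pi}+\log Z_S\right\}
$$

up to an error of at most $4(k-1)$. The known components may have different supports, unbounded ratios or linear dependencies.

Section 2 sets the notation and discusses earlier work. Section 3 proves the formula. Section 4 constructs a prior that attains it and studies the conservativeness of that prior. Section 5 gives lower bounds on the excess risk of the usual priors, and Section 6 concludes. The longer proofs are in the Supplementary Material.

## 2 Jeffreys priors and minimax risks for mixture weights

Let $k\ge2$, let $f_1,\dots,f_k$ be probability densities with respect to a $\sigma$-finite measure $\mu$, and write $g_v=\sum_jv_jf_j$ for $v\in\mathbb R^k$. The letters $S,U$ denote nonempty subsets of $[k]=\{1,\dots,k\}$. The simplex $\Delta$ is the disjoint union of the faces
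$$
\Delta_S=\{p\in\Delta:\ p_j>0\iff j\in S\}.
$$
The face $\Delta_S$ has dimension $d_S=|S|-1$, and $T_S$ denotes its tangent space.

A sample $x_1,\dots,x_n$ from $g_p$ has law $P_p^n$ and likelihood $L(p)=\prod_ig_p(x_i)$. At $p\in\Delta_S$, the expected and observed informations are the quadratic forms
$$
I_p(v)=\int_{g_p>0}\frac{g_v^2}{g_p}\,d\mu,\qquad \hat I_p(v)=\sum_{i=1}^n\frac{g_v(x_i)^2}{g_p(x_i)^2},\qquad v\in T_S .
$$
The second is used only when $L(p)>0$; expressions containing a factor $L(p)=0$ are read as zero. The Jeffreys measure of the face and its mass are
$$
J_S(dp)=({\det}_SI_p)^{1/2}\,dp,\qquad Z_S=J_S(\Delta_S).
$$
The determinant ${\det}_S$ and the volume $dp$ refer to the same Euclidean structure on $T_S$, and the measure does not depend on which one is used. If $d_S=0$, determinants equal 1 and $dp$ is a unit point mass.

By the Cauchy–Schwarz inequality, $I_p(v)\le\sum_{j\in S} v_j^2/p_j$. Hence $Z_S\le\pi^{|S|/2}/\Gamma(|S|/2)$, which is the bound behind Lemma 3.1 of Grazian and Robert (2018). Let $\mathcal F$ be the collection of sets $S$ with $Z_S>0$, that is, with $(f_j)_{j\in S}$ linearly independent. When $[k]\in\mathcal F$, the Jeffreys prior is $\pi^J=J_{[k]}/Z_{[k]}$. Put
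$$
b_S=\Big(\frac n{2\pi}\Big)^{d_S/2}Z_S,\qquad \Lambda_n(U)=\max_{S\subseteq U}\log b_S,\qquad\Lambda_n=\Lambda_n([k]).
$$

A prior $\pi$ has marginal law $M_\pi=\int P_p^n\,\pi(dp)$. Its maximal risk, the minimax risk, and the minimax regret (Shtarkov, 1987) are
$$
r_n(\pi)=\sup_{p}\mathrm{KL}(P_p^n\|M_\pi),\qquad R_n=\inf_M\sup_{p}\mathrm{KL}(P_p^n\|M),\qquad R_n^*=\log\int\max_{p}L(p)\,d\mu^n .
$$
The infimum is over all laws $M$ of the sample. Taking $M$ proportional to $\max_pL(p)$ gives $R_n\le R_n^*$. The number $R_n$ is also the largest mutual information between $p$ and the sample (Haussler, 1997), the quantity that reference priors aim to maximize (Bernardo, 1979).

One line of earlier work is asymptotic. For a fixed regular $d$-parameter model restricted to an interior compact set of Jeffreys mass $Z$, Clarke and Barron (1994) obtained the minimax risk $\frac d2\log\frac n{2\pi e}+\log Z+o(1)$. Rissanen (1996) gave the counterpart for the regret. Xie and Barron (1997, 2000) treated the whole multinomial simplex by adding prior mass near its boundary, and Takeuchi and Barron (2024) treat the regret of mixture families on the whole simplex. For a fixed model these expansions are more precise than ours, but they are not uniform in the components.

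A second line holds for all components, but describes the worst case. The Dirichlet$(\frac12,\dots,\frac12)$ prior has risk at most $\frac{k-1}2\log(n+1)+\log2$ (Cover and Ordentlich, 1996). Compton et al. (2026) bound the local Hellinger entropy of (1) by $O(k)$ and obtain the optimal worst-case rate $k/n$ for estimating $g_p$ in Kullback–Leibler divergence. Our aim is the value of $R_n$ for each given set of components.

The closest analogue that we know is due to Mourtada (2023). He expresses the minimax regret of a Gaussian location model with a convex constraint through the intrinsic volumes of the constraint set. In models with weakly identified parameters, Mattingly et al. (2018) and Abbott and Machta (2023) observed that optimal finite-sample priors favour low-dimensional boundaries, and that the Jeffreys prior can perform badly.

We shall use the Cauchy–Binet formula in the form
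$$
\det\Big[\int\phi_a\phi_b\,d\lambda\Big]_{a,b\le d}=\frac1{d!}\int\det[\phi_a(z_b)]^2\,d\lambda^d(z).\tag{2}
$$
Applying it to $\sum_i\delta_{x_i}$ and then to $g_p\mu$ shows that, for $p\in\Delta_S$ and a $d$-dimensional subspace $V\subseteq T_S$,
$$
\mathbb E_p\,{\det}_V\hat I_p=n(n-1)\cdots(n-d+1)\,{\det}_VI_p\le{\det}_V(nI_p).\tag{3}
$$
We also note that, for $c>0$,
$$
\sum_Sc^{d_S}=\sum_{i=0}^{k-1}(1+c)^i\le(2+c)^{k-1}.\tag{4}
$$

## 3 Characterization of the minimax risk

### 3.1 A lower bound for all priors

Let $h(p,q)=\|\sqrt{g_p}-\sqrt{g_q}\|_{L^2(\mu)}$ be the Hellinger distance. The first lemma is a local form of properness: a Jeffreys measure cannot put much mass on mixtures that are hard to tell apart.

**Lemma 3.1.** *For every $S$, every $p\in\Delta$ and every $t>0$,*
$$
\Big(\frac t{2\pi}\Big)^{d_S/2}\int e^{-th^2(p,q)/2}\,J_S(dq)\le(2\pi)^{d_S}.
$$

The proof, in Appendix A, uses a theorem of Burns et al. (2010) on ellipses inscribed in convex bodies. The passage from this estimate to the risk follows Haussler and Opper (1997).

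**Lemma 3.2.** *Let $A\subseteq\Delta_S$ be a Borel set with $J_S(A)>0$, and let $\nu$ be the normalized restriction of $J_S$ to $A$. For every law $M$ of the sample,*
$$
\sup_{p\in A}\mathrm{KL}(P_p^n\|M)\ge\frac{d_S}2\log\frac n{2\pi}+\log J_S(A)-2d_S+\mathrm{KL}(M_\nu\|M).
$$

*Proof.* Draw $p$ from $\nu$ and the sample from $P_p^n$. The $\nu$-average of $\mathrm{KL}(P_p^n\|M)$ equals $\mathcal I+\mathrm{KL}(M_\nu\|M)$, where $\mathcal I$ is the expected divergence of the posterior from $\nu$. The divergence of the posterior from the probability measure proportional to $L(q)^{1/2}\nu(dq)$ is nonnegative. This fact and Jensen's inequality give
$$
\mathcal I\ge\mathbb E\log\frac{L(p)^{1/2}}{\int L(q)^{1/2}\,\nu(dq)}\ge-\log\iint\Big(1-\frac{h^2(p,q)}2\Big)^n\nu(dq)\,\nu(dp).
$$
Now apply Lemma 3.1 with $t=n$, and use $\log(2\pi)<2$. ∎

### 3.2 A matching upper bound

Laplace's approximation on the full simplex fails when the likelihood is nearly flat in some direction. The next lemma shows that one side of the approximation survives, for every data set, once all faces are counted.

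**Lemma 3.3.** *Let $p\in\Delta_U$ and $L(p)>0$. Let $Q\ge\hat I_p$ be a positive definite quadratic form on $T_U$, and let $\ell$ be an affine function. Then*
$$
\sum_{S\subseteq U}(2\pi)^{-d_S/2}\int_{\Delta_S}L(q)e^{-\ell(q)}({\det}_SQ)^{1/2}\,dq\ \ge\ 40^{-d_U/2}L(p)e^{-\ell(p)}.
$$

The free function $\ell$ will pay for moving the information from $p$ to $q$.

**Lemma 3.4.** *Let $p\in\Delta_U$ and $L(p)>0$. There are linear functions $\ell$ and $\hat\ell$, both at most $d_U/e$ at $p$, such that for all $S\subseteq U$ and $q\in\Delta_S$,*
$$
{\det}_SI_p\le e^{\ell(q)}{\det}_SI_q,\qquad\text{and, if }L(q)>0,\qquad{\det}_S\hat I_p\le e^{2\hat\ell(q)}{\det}_S\hat I_q .
$$

These lemmas are proved in Appendices B and C.

**Theorem 3.1.** *For all densities $f_1,\dots,f_k$ and all $n\ge1$,*
$$
\Lambda_n-2(k-1)\ \le\ R_n\ \le\ R_n^*\ \le\ \Lambda_n+4(k-1).
$$

*Proof.* The first inequality is Lemma 3.2 with $A=\Delta_S$, where $S$ maximizes $b_S$.

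For the last one, take $p\in\Delta_{[k]}$ with $L(p)>0$. Apply Lemma 3.3 with $Q=\hat I_p+\varepsilon|\cdot|^2$ and with the function $\hat\ell$ of Lemma 3.4, and let $\varepsilon\to0$. Then use Lemma 3.4 and take the supremum over $p$. Since $L$ is continuous and $\frac12\log40+\frac1e<2.22$,
$$
\max_\Delta L\le e^{2.22(k-1)}\sum_S(2\pi)^{-d_S/2}\int_{\Delta_S}L(q)({\det}_S\hat I_q)^{1/2}\,dq.\tag{5}
$$
By (3) and Jensen's inequality, $\int L(q)({\det}_S\hat I_q)^{1/2}d\mu^n\le({\det}_S\,nI_q)^{1/2}$. Integrating (5) over the data and using (4) therefore gives
$$
R_n^*\le2.22(k-1)+\log\sum_Sb_S\le\Lambda_n+(2.22+\log3)(k-1).\qquad∎
$$

The linear order of the error is unavoidable in a formula covering both quantities. In the multinomial model, $R_n^*-R_n\to(k-1)/2$ (Xie and Barron, 1997, 2000). The proper faces cannot be omitted either, since $\log b_{[k]}=-\infty$ as soon as two components coincide.

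## 4 A near-minimax alternative to the Jeffreys prior

Theorem 3.1 suggests first drawing a sub-mixture and then using its own Jeffreys prior. We call the result the *facewise Jeffreys prior*:
$$
\pi^F=\frac1{|\mathcal F|}\sum_{S\in\mathcal F}\frac{J_S}{Z_S}.
$$
It is proper, has no tuning parameter, and does not depend on $n$. For multinomial data, averaging Dirichlet priors over sub-alphabets is a known device (e.g. Friedman and Singer, 1999).

**Theorem 4.1.** *For all densities $f_1,\dots,f_k$, all $n\ge1$, and every $p$ whose support is contained in $U$,*
$$
\mathrm{KL}(P_p^n\|M_{\pi^F})\le\Lambda_n(U)+4(k-1).
$$
*In particular, $r_n(\pi^F)\le R_n+6(k-1)$.*

*Proof.* By Carathéodory's theorem, $g_p$ is a mixture with positive weights of affinely independent members of $(f_j)_{j\in U}$. For probability densities, affine and linear independence coincide. As $\Lambda_n(U)$ increases with $U$, we may assume that $p\in\Delta_U$ and $U\in\mathcal F$. Put
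$$
N_S=\Big(\frac n{2\pi}\Big)^{d_S/2}\int L\,dJ_S,\qquad Q=nI_p+\hat I_p,\qquad G=\frac{{\det}_UQ}{{\det}_U(nI_p)}.
$$
All eigenvalues of $Q$ relative to $nI_p$ are at least 1. By eigenvalue interlacing and Lemma 3.4, for $S\subseteq U$ and $q\in\Delta_S$,
$$
{\det}_SQ\le G\,{\det}_S(nI_p)\le Ge^{\ell(q)}{\det}_S(nI_q).
$$
Apply Lemma 3.3 with the function $\ell/2$. Since $\frac12\log40+\frac1{2e}<2.03$,
$$
\sum_{S\subseteq U}\frac{N_S}{b_S}\ \ge\ e^{-\Lambda_n(U)}\sum_{S\subseteq U}N_S\ \ge\ e^{-\Lambda_n(U)-2.03(k-1)}\,G^{-1/2}L(p).\tag{6}
$$
In a basis orthonormal for $nI_p$, the number $G$ is the sum of the $2^{d_U}$ principal minors of $\hat I_p$, including the empty one. Hence (3) gives
$$
\mathbb E_pG\le2^{k-1}.\tag{7}
$$
The density of $M_{\pi^F}$ is $|\mathcal F|^{-1}\sum_{S\in\mathcal F}N_S/b_S$, and $|\mathcal F|\le3^{k-1}$. By (6), (7) and Jensen's inequality,
$$
\mathrm{KL}(P_p^n\|M_{\pi^F})\le\Lambda_n(U)+\big(2.03+\tfrac12\log2+\log3\big)(k-1).
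$$
The constant is below 4. The last assertion follows from Theorem 3.1. ∎

Theorem 3.1 also applies to the sub-mixture $U$. On that sub-mixture, $\pi^F$ is thus within $6(k-1)$ of the minimax risk of a statistician who has been told $U$. The price of superfluous components stays bounded as $n$ grows.

The posterior is also conservative in the sense sought by Grazian and Robert (2018), here for known components.

**Theorem 4.2.** *Let $U\in\mathcal F$, $p\in\Delta_U$ and $0<\delta<1/3$. With $P_p^n$-probability at least $1-3\delta$, simultaneously for all $S\in\mathcal F$,*
$$
\pi^F(\Delta_S\mid x_1,\dots,x_n)\le e^{11(k-1)}\delta^{-5/2}\,\frac{e^{\Lambda_n(U)}}{b_S}.
$$
*If $p$ and the components are fixed and $f_1,\dots,f_k$ are linearly independent, then this posterior probability is $O_P(n^{-|S\setminus U|/2})$ for $S\supsetneq U$, and it is $1-O_P(n^{-1/2})$ for $S=U$.*

The proof is in Appendix D. The exponent $1/2$ per superfluous component in this bound does not depend on the shape of the components.

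## 5 Illustration: lower bounds for the usual priors

On the sample space $\{0,1,2,3\}$, with $0<\eta\le1/10$, consider
$$
f_1=\delta_0,\quad f_2=\tfrac13(\delta_1+\delta_2+\delta_3),\quad f_3=(1-\eta)\delta_0+\eta\delta_1,\quad f_4=(1-\eta)\delta_0+\eta\delta_2.\tag{8}
$$
The components $f_1,f_3,f_4$ differ only through rare outcomes, which $f_2$ produces often. They are best distinguished when $p_2$ is of order $\eta$ or smaller, and the Jeffreys prior concentrates there even if $n$ is far too small to distinguish them.

**Theorem 5.1.** *In model (8), $r_n(\pi^F)-R_n\le18$ for all $n$ and $\eta$. In contrast:*

*(a) For every fixed $n\ge1$, $r_n(\pi^J)-R_n\to\infty$ as $\eta\to0$.*

*(b) There is a numerical constant $C$ such that, for every $n\ge1000$ and every prior $\pi$ on $\Delta$, some $\eta$ gives*
$$r_n(\pi)-R_n\ge\log\log n-C.$$

*(c) If $\pi$ is Dirichlet$(\alpha_1,\dots,\alpha_4)$, $n\ge1000$ and $\eta=n^{-1/3}$, then*
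$$r_n(\pi)-R_n\ge\tfrac{\alpha_2}3\log n-C_\alpha,$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* The first assertion is Theorem 4.1. Below, $c$ and $C$ are positive numerical constants that may change from line to line. The four cell probabilities are
$$
g_p=\big(1-p_2-\eta(p_3+p_4),\ \ p_2/3+\eta p_3,\ \ p_2/3+\eta p_4,\ \ p_2/3\big).
$$
A change of variables from the multinomial model shows that $J=J_{[4]}$ has density $\frac{\eta^2}3\prod_xg_p(x)^{-1/2}$ in $(p_2,p_3,p_4)$. We have
$$
g_p(0)\ge(1-\eta)(1-p_2),\qquad\int_0^1(p_2/3+\eta u)^{-1/2}du\le2(p_2/3+\eta)^{-1/2}.
$$
So the marginal density of $p_2$ under $J$ is at most $C\eta^2(p_2+\eta)^{-1}\{p_2(1-p_2)\}^{-1/2}$. The set $A=\{p\in\Delta_{[4]}:\eta\le p_2\le2\eta\}$ has volume at least $c\eta$, and on it the density of $J$ is at least $c\eta^{1/2}$. Therefore
$$
c\eta^{3/2}\le J(A)\le Z_{[4]}\le C\eta^{3/2},\qquad\int p_2\,dJ\le C\eta^2.\tag{9}
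$$

(a) By (9), $M_{\pi^J}(x_1\ne0)\le\int p_2\,d\pi^J+\eta\le C\eta^{1/2}$. This event has probability 1 under $f_2$, so $r_n(\pi^J)\ge\frac12\log(1/\eta)-C$. On the other hand, Theorem 3.1 gives $R_n\le\frac32\log n+C$.

(b) Suppose that $\eta\ge n^{-1/3}$. Every proper face has $Z_S\le2\pi$, and hence $b_S\le Cn\le C(n\eta)^{3/2}$. By (9) and Theorem 3.1, $R_n\le\frac32\log(n\eta)+C$. Lemma 3.2, applied to $A$, now gives
$$
r_n(\pi)-R_n\ge\mathrm{KL}(M_\nu\|M_\pi)-C.
$$
Let $Y$ be the number of observations equal to 3, and let $E_\eta=\{n\eta/6\le Y\le n\eta\}$. Given $p$, the variable $Y$ is binomial$(n,p_2/3)$. Chebyshev's inequality yields $M_\nu(E_\eta)\ge1-24/(n\eta)$. Reducing the data to the indicator of $E_\eta$ gives
$$
r_n(\pi)-R_n\ge(1-24n^{-2/3})\log\frac1{M_\pi(E_\eta)}-C.\tag{10}
$$
The law of $Y$ under $M_\pi$ does not depend on $\eta$. For $\eta=10^{-1},\dots,10^{-N}$, with $N=\lfloor\frac13\log_{10}n\rfloor$, the events $E_\eta$ are disjoint. One of them has probability at most $1/N$, and (10) proves (b).

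(c) By the binomial Chernoff bound, $M_\pi(E_\eta)\le\pi(p_2\le6\eta)+e^{-n\eta/4}\le C_\alpha n^{-\alpha_2/3}$. Insert this in (10). ∎

Part (b) allows the prior to depend on $n$. It shows that a uniformly bounded excess risk is impossible unless the prior for the weights depends on the components.

## 6 Conclusion

For mixtures of known densities, the Jeffreys masses of the faces determine the minimax risk and regret at every sample size, up to a constant per component. No prior, and no non-Bayesian predictor, improves on the maximal risk of the facewise Jeffreys prior by more than $6(k-1)$. The results support the choice of Grazian and Robert (2018) to adapt the prior on the weights to the components through the Fisher information. They also show that doing so on the full simplex alone is not enough.

We have not treated unknown component parameters, and example (8) does not show that $\pi^J$ fails within a prescribed family such as the Gaussian one. The numerical constants are not optimized. Finally, $\pi^F$ involves up to $2^k-1$ normalizing constants, and we leave open its efficient computation for large $k$.

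## Supplementary Material

### Appendix A: Proof of Lemma 3.1

We use the following result of Burns et al. (2010). It combines Theorem 1.1, Proposition 3.3 and Theorem 4.1 of the arXiv version with the total mass $(2\pi)^d$ of the equilibrium measure, recalled in their introduction.

*Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. For $q\in\operatorname{int}K$ and $v\neq0$, let $b^*(q,v)$ be the supremum of the $b>0$ for which there is an $a\in\mathbb R^d$ such that the ellipse*
$$
\gamma(\varphi)=q+a(\cos\varphi-1)+bv\sin\varphi
$$
*lies in $K$. Then $v\mapsto1/b^*(q,v)$ is a norm. If $B_q^\circ$ is the polar of its unit ball, then*
$$
\int_{\operatorname{int}K}\operatorname{vol}(B_q^\circ)\,dq=\frac{(2\pi)^d}{d!}.\tag{11}
$$

Put $d=d_S$. The lemma is immediate for $d=0$, so let $d\geq1$. For $r>0$, the set $K=\{q\in\overline{\Delta_S}:h(p,q)\le r\}$ is compact and convex, because $h^2(p,\cdot)$ is continuous and convex. We claim that
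$$
J_S(K)\le(4r)^d\frac{(2\pi)^d}{d!\,\omega_d},\qquad\omega_d=\frac{\pi^{d/2}}{\Gamma(d/2+1)}.\tag{12}
$$
The boundary of $K$ in the affine hull of $\Delta_S$ is a null set, so we may assume that $K$ has interior points there.

Take an inscribed ellipse $\gamma$ as above, and define functions on the sample space by
$$
\alpha=\sqrt{g_{\gamma(0)}},\qquad\beta=\sqrt{g_{\gamma(\pi)}},\qquad w=bg_v,\qquad g_\pm=g_{\gamma(\pm\pi/2)}=\tfrac12(\alpha^2+\beta^2)\pm w.
$$
For every $\varphi$,
$$
0\le g_{\gamma(\varphi)}=\alpha^2\cos^2\tfrac\varphi2+2w\cos\tfrac\varphi2\sin\tfrac\varphi2+\beta^2\sin^2\tfrac\varphi2,
$$
so $|w|\le\alpha\beta$. Also $\sqrt{g_+}+\sqrt{g_-}\le2\max(\alpha,\beta)$. Where $\alpha>0$, these two facts give
$$
\frac{|w|}\alpha\le\frac{|w|}{\max(\alpha,\beta)}+|\beta-\alpha|\le|\sqrt{g_+}-\sqrt{g_-}|+|\beta-\alpha|.
$$
The Hellinger diameter of $K$ is at most $2r$. Taking $L^2(\mu)$ norms therefore yields $b\,I_q(v)^{1/2}\le4r$.

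Thus the unit ball of $1/b^*(q,\cdot)$ is contained in $\{v:I_q(v)\le16r^2\}$. Passing to polars,
$$
\operatorname{vol}(B_q^\circ)\ge\omega_d(4r)^{-d}({\det}_SI_q)^{1/2},
$$
and (11) gives (12). Consequently
$$
\int e^{-th^2(p,q)/2}J_S(dq)=\int_0^\infty J_S\big\{h(p,\cdot)\le\sqrt{2u/t}\big\}e^{-u}du\le\Big(\frac{2\pi}t\Big)^{d/2}c_d,
$$
where $c_d=8^d\,\Gamma(d/2+1)^2/d!$. We have $c_0=1$, $c_1=2\pi$ and $c_{d+2}/c_d=16(d+2)/(d+1)\le32<(2\pi)^2$. Hence $c_d\le(2\pi)^d$. ∎

### Appendix B: Proof of Lemma 3.3

The argument adapts the classical proof of the Steiner formula for a polytope, in which points are sorted by the face onto which they project. We replace the projection by a penalized likelihood maximization.

Give $T_U$ the Euclidean structure $|v|^2=Q(v)$, so that ${\det}_SQ=1$ for all $S\subseteq U$. Let $y_i(v)=g_v(x_i)/g_p(x_i)$ and $\psi(y)=y-\log(1+y)\ge0$, with $\psi(-1)=+\infty$. For $q\in\overline{\Delta_U}$ and $v=q-p$, put
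$$
B(q)=\sum_i\psi(y_i(v)),\qquad\Psi(q)=4B(q)-\sum_iy_i(v)+\ell(q)-\ell(p),\qquad\Phi(q)=5|v|^2+\Psi(q).
$$
The function $\Psi$ is convex and lower semicontinuous, and it vanishes at $p$. Where $L(q)>0$,
$$
e^{3B(q)-\Psi(q)}=\frac{L(q)e^{-\ell(q)}}{L(p)e^{-\ell(p)}}.\tag{13}
$$

Let $\xi\sim\mathcal N(0,20\,\mathrm{Id})$ on $T_U$. Let $\tilde q=p+\tilde v$ minimize $\Phi(q)-\langle\xi,q-p\rangle$ over $\overline{\Delta_U}$. By strong convexity the minimizer is unique and continuous in $\xi$. The minimum is finite, so $L(\tilde q)>0$. Comparing with the value 0 at $p$, strong convexity also gives
$$
0\ge\Phi(\tilde q)-\langle\xi,\tilde v\rangle+5|\tilde v|^2.
$$
Hence $\Psi(\tilde q)\le\langle\xi,\tilde v\rangle-10|\tilde v|^2\le|\xi|^2/40$, and
$$
\mathbb E\,e^{-\Psi(\tilde q)}\ge\mathbb E\,e^{-|\xi|^2/40}=2^{-d_U/2}.\tag{14}
$$

We next bound the law of $\tilde q$ on each face. If $\tilde q\in\Delta_S$, the orthogonal projection of $\xi$ on $T_S$ equals the gradient of $\Phi|_{\Delta_S}$ at $\tilde q$. This projection has density at most $(40\pi)^{-d_S/2}$. On $\Delta_S\cap\{L>0\}$ the gradient map is smooth and injective. By a change of variables, the law of $\tilde q$ restricted to this set has density at most
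$$
(40\pi)^{-d_S/2}\,{\det}_S\Big(10\,\mathrm{Id}+\sum_ic_i\,y_i\otimes y_i\Big),\qquad c_i=\frac4{(1+y_i(v))^2}.
$$
For a vertex, this only says that a probability is at most 1.

For $s=1+y>0$ we have $s^{-2}e^{-3\psi(y)}=se^{3-3s}\le e^2/3<5/2$. Thus $c_i\le10e^{3\psi(y_i(v))}$. By the Cauchy–Binet formula, the determinant above is a polynomial in $(c_i)$ with nonnegative coefficients and degree at most one in each variable. Since $\psi\ge0$ and $\hat I_p\le\mathrm{Id}$, it is at most
$$
e^{3B(q)}\,{\det}_S(10\,\mathrm{Id}+10\hat I_p)\le e^{3B(q)}\,20^{d_S}.
$$
It follows that
$$
\mathbb E\,e^{-\Psi(\tilde q)}\le20^{d_U/2}\sum_{S\subseteq U}(2\pi)^{-d_S/2}\int_{\Delta_S\cap\{L>0\}}e^{3B(q)-\Psi(q)}\,dq.
$$
Combining this with (13) and (14) proves the lemma. ∎

### Appendix C: Proof of Lemma 3.4

We treat both claims together. Take $(\lambda,s)=(g_p\mu,1)$ for the expected information and $(\lambda,s)=(\sum_i\delta_{x_i},2)$ for the observed one. Write $t_q=g_q/g_p$. In either case, the information at $q\in\Delta_S$ is
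$$
F_q(v)=\int(g_v/g_p)^2\,t_q^{-s}\,d\lambda,\qquad v\in T_S.
$$
Where $t_q=0$, the function $g_v$ also vanishes and the integrand is read as zero.

The functions $g_v/g_p$ with $v\in T_U$ form a subspace of $L^2(\lambda)$ of dimension at most $d_U$. Let $\kappa$ be the sum of the squares of an orthonormal basis of this subspace. Up to null sets, $\kappa$ does not depend on the basis. Define
$$
\ell_\lambda(q)=\frac1e\int t_q\,\kappa\,d\lambda .
$$
This function is linear in $q$ and nonnegative on $\overline{\Delta_U}$, and $\ell_\lambda(p)\le d_U/e$. We show that ${\det}_SF_q\ge e^{-s\ell_\lambda(q)}{\det}_SF_p$.

We may assume that $d=d_S\ge1$ and ${\det}_SF_p>0$. Let $\phi_1,\dots,\phi_d$ be an orthonormal basis of $\{g_v/g_p:v\in T_S\}$. Extending it to a basis of the larger space shows that $\kappa_S=\sum_a\phi_a^2\le\kappa$ almost everywhere. By (2), $\det[\phi_a(z_b)]^2/d!$ is a probability density with respect to $\lambda^d$. Expanding the determinant shows that each of its marginals is $\kappa_S/d$. Under this law, (2), Jensen's inequality and $\log t\le t/e$ give
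$$
\frac{{\det}_SF_q}{{\det}_SF_p}=\mathbb E\prod_{b=1}^dt_q(z_b)^{-s}\ge\exp\Big(-s\int\kappa_S\log t_q\,d\lambda\Big)\ge e^{-s\ell_\lambda(q)}.\qquad∎
$$

### Appendix D: Proof of Theorem 4.2

Keep the notation of the proof of Theorem 4.1, and put
$$
W=\Big(\frac{\max_\Delta L}{L(p)}\Big)^{1/2},\qquad V_S=\Big(\frac n{2\pi}\Big)^{d_S/2}\int\Big(\frac{L(q)}{L(p)}\Big)^{1/2}J_S(dq).
$$
The posterior probability of $\Delta_S$ is proportional to $N_S/b_S$, and $N_S\le WV_SL(p)$. By (6),
$$
\pi^F(\Delta_S\mid x_1,\dots,x_n)\le e^{2.03(k-1)}\,G^{1/2}\,W\,V_S\,\frac{e^{\Lambda_n(U)}}{b_S}.\tag{15}
$$
Since $\mathbb E_p(L(q)/L(p))^{1/2}\le e^{-nh^2(p,q)/2}$, Lemma 3.1 and (4) give
$$
\mathbb E_p\sum_SV_S\le(2+2\pi)^{k-1}.\tag{16}
$$

It remains to bound $\mathbb E_pW$. Inserting $L(q)\le(L(q)\max_\Delta L)^{1/2}$ in (5) yields
$$
\mathbb E_pW\le e^{2.22(k-1)}\sum_S(2\pi)^{-d_S/2}\int_{\Delta_S}H(q)\,dq,\qquad H(q)=\int\big(L(p)L(q)\,{\det}_S\hat I_q\big)^{1/2}d\mu^n.
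$$
Fix $q\in\Delta_S$ and write $d=d_S$. If $n<d$ then $H(q)=0$, so assume that $n\ge d$. Let
$$
m=\frac{p+q}2,\qquad u=\Big(\frac{g_p}{g_m}\Big)^{1/2}\le\sqrt2,\qquad\rho=\int g_mu\,d\mu=1-\frac{h^2(p,m)}2\ge\frac1{\sqrt2},
$$
with $u=0$ where $g_m=0$. The Cauchy–Schwarz inequality gives $1\le\rho\int g_pu\,d\mu$. Therefore
$$
\int g_qu\,d\mu=2\rho-\int g_pu\,d\mu\le2\rho-\rho^{-1}\le\rho^3.
$$
Now write $g_pg_q=(g_mu)(g_qu)$ and apply the Cauchy–Schwarz inequality to $H(q)$. Expand ${\det}_S\hat I_q$ over sets of $d$ observations, as in (3), and bound $u$ by $\sqrt2$ on those observations. This gives
$$
H(q)^2\le\rho^n\int\prod_i(g_qu)(x_i)\,{\det}_S\hat I_q\,d\mu^n\le\rho^n\rho^{3(n-d)}2^{d/2}{\det}_S(nI_q)\le4^d\rho^{4n}{\det}_S(nI_q).
$$
By convexity, $h^2(m,q)\le h^2(p,q)/2$. The triangle inequality then gives $h^2(p,m)\ge(1-2^{-1/2})^2h^2(p,q)\ge h^2(p,q)/12$, so $\rho^{2n}\le e^{-nh^2(p,q)/12}$. Lemma 3.1 with $t=n/6$, followed by (4), yields
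$$
\mathbb E_pW\le e^{2.22(k-1)}\sum_S(4\pi\sqrt6)^{d_S}\le(33\,e^{2.22})^{k-1}\le e^{6(k-1)}.\tag{17}
$$

Apply Markov's inequality at level $\delta$ to each of $G$, $\sum_SV_S$ and $W$, using (7), (16) and (17). The first assertion follows from (15), because
$$
2.03+\tfrac12\log2+\log(2+2\pi)+6<11.
$$

Finally, let $p$ and the linearly independent components be fixed. For large $n$ we have $e^{\Lambda_n(U)}=b_U$. If $S\supsetneq U$, then $b_U/b_S$ is a constant multiple of $n^{-|S\setminus U|/2}$, which gives the stated rate. If $S\not\supseteq U$, then $h(p,\cdot)$ has a positive minimum on the compact set $\overline{\Delta_S}$. Hence $\mathbb E_pV_S\le b_Se^{-cn}$ for some $c>0$, and (15) makes the posterior probability of $\Delta_S$ exponentially small in probability. Summing over $S\ne U$ completes the proof. ∎
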